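# Universal Discrete Denoising with Long Windows: Exact Regret Exponents for Additive Noise Above a Critical Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** An individual sequence of length $n$ over an $M$-letter alphabet is observed through a known invertible memoryless channel $\Pi$. The DUDE of Weissman, Ordentlich, Seroussi, Verdú and Weinberger comes within $O(\sqrt{kM^{2k}/n})$ of the best sliding-window rule of radius $k$. We extend this guarantee to a family indexed by $q\ge0$, in which the DUDE is the case $q=0$. For $q>0$, the regret against the rule of smallest expected loss on the clean sequence is $O\big((k^2M_q^{2k}/n)^{1/(2+q)}\big)$. Here $M_q$ is an effective alphabet size, defined for $q\le2$ through the singular values of the channel.

For Hamming loss and nontrivial additive noise on a finite abelian group, we prove a matching converse. If $n=e^{2kR}$ and $R$ is at least an explicit critical rate, the minimax regret against this benchmark is $e^{-2kE(R)+o(k)}$, where
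$$E(R)=\max_{0\le q\le2}\frac{R-\log M_q}{2+q}.$$
For these channels, the DUDE exponent $(R-\log M)/2$ is optimal if and only if $R\ge\log M-\frac2M\log|\det\Pi|$. Between capacity and the critical rate our bounds leave a gap. We do not give an efficient implementation for $q>0$.

*Key words and phrases:* Denoising, discrete memoryless channels, individual sequences, metric entropy, minimax regret, soft covering.

## 1 Introduction

A universal denoiser must reconstruct the input of a known channel from its output, with no model for the input. Weissman et al. [1] measured its performance against sliding-window rules, which estimate each symbol from the $2k+1$ noisy symbols around it. Their main theorem bounds the expected excess loss of the DUDE by $O(\sqrt{kM^{2k}/n})$. It also gives almost sure convergence when $kM^{2k}=o(n/\log n)$.

The closest later result is that of Viswanathan and Ordentlich [2]. For nondegenerate channels and losses they proved a lower bound $\Omega(c^k/\sqrt n)$, so the order $n^{-1/2}$ is correct for fixed $k$. Other work adapts to an unknown $k$ [3], allows the rule to change along the sequence [5], or competes with two arbitrary denoisers [6]. Unknown channels and general alphabets are treated in [7], with asymptotic guarantees for i.i.d. sources.

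The radius suggested in [1] is proportional to $\log n$. In that regime a factor exponential in $k$ changes the power of $n$, so optimality for fixed $k$ says little. We write $n=e^{2kR}$, call $R$ the *rate*, and ask two questions:

1. Can the power of $n$ in the DUDE bound be improved?
2. What is the best possible power?

Our benchmark is the window rule with the smallest expected loss on the given clean sequence, as in the expected-loss criterion of [6]. The benchmark of [1] may also depend on the noise realization. Section 4-A shows that the latter can be unattainable at rates where ours is attained polynomially fast. Our results are as follows.

1. **Achievability.** For every invertible channel and every single-letter loss, Theorem 1 gives regret $O((k^2M_q^{2k}/n)^{1/(2+q)})$ for each $q>0$. At $q=0$ it recovers the main theorem of [1] with its original benchmark, and weakens the almost sure condition to $kM^{2k}=o(n)$.
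2. **Converse.** For Hamming loss and invertible, nontrivial additive noise, Theorem 2 shows that no denoiser has a better exponent at any rate above a critical one. The optimal exponent has a segment of slope $1/4$, a curved part, and finally the DUDE line of slope $1/2$.

For example, take the binary symmetric channel (BSC) with crossover probability $1/4$, Hamming loss and $n=2^{2k}$. The bound of [1] is vacuous, while the minimax regret is $n^{-0.169\ldots+o(1)}$.

Several tools are borrowed. The unbiased loss estimate comes from [4] and its use in [3, 5, 6]. Selecting from a cover is in the spirit of Yatracos [8]. Our cover combines Maurey's sampling argument [9] with finite-rank approximation (cf. [10]) and an optimality condition from experimental design [11]. For $q\ge2$ it is a soft-covering argument [12, 13]. Lower bounds based on a source at a decision boundary appear in [2]. The main new points are the singular-value formula and a reduction that keeps the source *exactly* at such a boundary while long contexts carry an exponentially small perturbation.

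Section 2 fixes notation and Section 3 describes the denoiser. Section 4 states and proves the theorems. Section 5 treats stationary sources, and Section 6 lists open problems.

## 2 Notation and Conventions

The alphabet $\mathcal A$ has $M\ge2$ letters. The channel matrix $\Pi$ is invertible, and
$$\Gamma=\max_b\sum_a|\Pi^{-1}(b,a)|\ge1 .$$
The loss $\Lambda$ takes values in $[0,\Lambda_{\max}]$. Logarithms are natural and $H$ is entropy.

Put $w=2k+1$ and assume $n\ge2w$. A *rule* is a map $f:\mathcal A^w\to\mathcal A$. Its loss is
$$L_f(x^n,z^n)=\frac1{n-2k}\sum_{i=k+1}^{n-k}\Lambda\big(x_i,f(z_{i-k}^{i+k})\big).$$
The loss $L_{\hat X}$ of an arbitrary denoiser $\hat X:\mathcal A^n\to\mathcal A^n$ is averaged over the same positions. Including the boundary changes it by $O(k/n)$, which does not affect our results.

For a fixed input $x^n$ with output $Z^n$, the two benchmarks are
$$D_k(x^n,Z^n)=\min_fL_f(x^n,Z^n),\qquad \bar D_k(x^n)=\min_f\mathbb EL_f(x^n,Z^n).$$
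The *minimax regret* is
$$\rho(n,k)=\min_{\hat X}\max_{x^n}\big[\mathbb EL_{\hat X}(x^n,Z^n)-\bar D_k(x^n)\big].$$
The letter $c$ denotes positive constants depending only on $\Pi$, $\Lambda$ and the parameters $U,q$ below.

## 3 The Dictionary Denoiser

### 3-A Effective Alphabet Sizes

Fix a distribution $U$ of full support on $\mathcal A$. For an input distribution $P$, let $\sigma_1(P),\dots,\sigma_M(P)$ be the singular values of the matrix with entries $\sqrt{P(a)}\,\Pi(a,b)/\sqrt{U(b)}$. Define $M_0=M$ and
$$M_q=\begin{cases}\displaystyle\max_P\sum_j\sigma_j(P)^q,&0<q\le2,\\[2mm]
\displaystyle\max_a\Big(\sum_b\Pi(a,b)^sU(b)^{1-s}\Big)^{1/(s-1)},&q\ge2,\quad s=\dfrac q{q-1}.\end{cases}$$
The two expressions agree at $q=2$. We always have $M_q\ge1$: the matrix maps the unit vector $\sqrt U$ to the unit vector $\sqrt P$, and Rényi divergences are nonnegative.

The target accuracy $\varepsilon=\varepsilon_{n,k,q}$ is
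$$\varepsilon=\Big(\frac{wM^w}{n}\Big)^{1/2}\quad(q=0),\qquad
\varepsilon=\Big(\frac{w^2M_q^w}{n}\Big)^{1/(2+q)}\quad(q>0).\tag{1}$$

### 3-B Description of the Denoiser

We need two lemmas. The first is the loss estimate of [4]. Write $z^{i\to b}$ for $z$ with its $i$-th symbol replaced by $b$.

**Lemma 1.** *Given a position $i$ and a function $\phi(a,z)$, let*
$$\tilde\phi(z)=\sum_{a,b}\Pi^{-1}(z_i,a)\,\Pi(a,b)\,\phi(a,z^{i\to b}).$$
*Then $\|\tilde\phi\|_\infty\le\Gamma\|\phi\|_\infty$, and $\mathbb E\tilde\phi(Z)=\mathbb E\phi(x_i,Z)$ for every input $x$.*

*Proof.* The bound is immediate. For the identity, condition on the outputs other than $Z_i$ and use $\mathbb E\,\Pi^{-1}(Z_i,a)=\mathbf 1\{a=x_i\}$. □

**Lemma 2.** *Let $q>0$ and $0<\varepsilon\le1$. There is a set $\mathcal N\subset\mathbb R^{\mathcal A^w}$ with*
$$\log|\mathcal N|\le c\,M_q^w\varepsilon^{-q}\big(w+\log(1/\varepsilon)\big)$$
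*such that every output distribution of $\Pi^{\otimes w}$ lies within $\ell_1$ distance $2\varepsilon$ of $\mathcal N$.*

Lemma 2 is proved in Appendix A.

For a rule $f$, let $\tilde\Lambda_f$ be obtained by applying Lemma 1 to $\Lambda(a,f(z))$ at the center of the window. We define a *dictionary* $\mathcal F$ of rules, which does not depend on the data.

- If $q=0$, or $\varepsilon>1$, or $M_q^w\varepsilon^{-q}\ge M^w$, then $\mathcal F$ contains all rules.
- Otherwise $\mathcal F$ contains, for each $v\in\mathcal N$, one rule minimizing $\langle v,\tilde\Lambda_f\rangle$.

Let $\hat Q$ be the empirical distribution of the noisy windows. The denoiser $\hat X^{n,k,q}$ applies the rule
$$\hat f=\arg\min_{f\in\mathcal F}\langle\hat Q,\tilde\Lambda_f\rangle .$$
For $q=0$ this minimization separates over contexts and gives the DUDE.

### 3-C Additive Noise

Let $\mathcal A$ be an abelian group, let $\Pi(a,b)=p(b-a)$, and take $U$ uniform. The eigenvalues of $\Pi$ are the Fourier coefficients $\hat p(\chi)$, indexed by the characters $\chi$. All of them are nonzero.

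For $q\le2$, the sum $\sum_j\sigma_j(P)^q$ is the trace of the $q/2$ power of a positive semidefinite matrix that is linear in $P$. It is therefore concave in $P$. It is also translation invariant, so the uniform $P$ maximizes it. Hence
$$M_q=\sum_\chi|\hat p(\chi)|^q\quad(0\le q\le2),\qquad M_q=M\Big(\sum_bp(b)^s\Big)^{1/(s-1)}\quad(q\ge2).$$
As $q\to\infty$, $\log M_q$ decreases to the capacity $C=\log M-H(p)>0$.

For $1\le s\le2$, define
$$p_s(b)\propto p(b)^s,\qquad \Delta_s=\log M-H(p_s),\qquad R_{\rm cr}=2\Delta_2-\log M_2 .$$
For $0\le q\le2$, define
$$\tau_q(\chi)=\frac{|\hat p(\chi)|^q}{M_q},\qquad e_q=-\sum_\chi\tau_q(\chi)\log|\hat p(\chi)|,$$
$$R_q=H(\tau_q)+2e_q=\log M_q+(2+q)e_q .$$
The rate $R_q$ is continuous and nonincreasing in $q$, with endpoints
$$R_2=2H(\tau_2)-\log M_2,\qquad R_0=\log M-\tfrac2M\log|\det\Pi| .$$

## 4 Optimal Exponents: The Semi-Stochastic Setting

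### 4-A Statement of the Main Results

**Theorem 1.** *Let $\Pi$ be invertible, let $q\ge0$, and let $\varepsilon$ be given by (1). Fix $x^n$. Let $\mathcal H$ be any family of at most $M^{n\varepsilon^2/w}$ rules; it may be empty, may depend on $x^n$, and is unknown to the denoiser. Put*
$$D_{\mathcal H}=\min\Big\{\bar D_k(x^n),\ \min_{f\in\mathcal H}L_f(x^n,Z^n)\Big\}.$$
*Then, for all $t\ge0$,*
$$\Pr\Big(L_{\hat X^{n,k,q}}-D_{\mathcal H}>c\big(\varepsilon+\sqrt{wt/n}\big)\Big)\le4e^{-t}.\tag{2}$$
*Consequently:*

*(a) $\mathbb E[L_{\hat X^{n,k,q}}-D_{\mathcal H}]\le c\varepsilon$. In particular, $\rho(n,k)\le c\varepsilon$.*

*(b) If $\varepsilon_{n,k_n,q}\to0$, then $\limsup_n[L_{\hat X^{n,k_n,q}}-D_{\mathcal H_n}]\le0$ almost surely, for every infinite input and every sequence of such families $\mathcal H_n$.*

At $q=0$, the family $\mathcal H$ may contain all $M^{M^w}$ rules, and then $D_{\mathcal H}\le D_k$. Thus Theorem 1 contains [1, Theorem 1].

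Define
$$E(R)=\sup_{q\ge0}\frac{R-\log M_q}{2+q},\qquad E^+(R)=\sup_{q\ge2}\frac{R-\log M_q}{q}.$$

**Theorem 2.** *Consider Hamming loss and an invertible additive-noise channel whose noise law $p$ is not a point mass. Let $k\to\infty$ with $(\log n)/(2k)\to R\in(0,\infty)$.*

*(a) If $R\ge R_{\rm cr}$, then*
$$\lim-\frac1{2k}\log\rho(n,k)=E(R)=\begin{cases}(R-\log M_2)/4,&R_{\rm cr}\le R<R_2,\\ e_q,&R=R_q,\ \ 0\le q\le2,\\ (R-\log M)/2,&R\ge R_0.\end{cases}$$
*In this range the supremum defining $E(R)$ is attained in $[0,2]$.*

*(b) For every $R$, all limit points of $-\frac1{2k}\log\rho(n,k)$ lie in $[E(R),E^+(R)]$.*

The following remarks are in the setting of Theorem 2.

*Optimality of the DUDE bound.* The derivative of $(R-\log M_q)/(2+q)$ at $q=0$ is $(R_0-R)/4$. So the exponent $(R-\log M)/2$ is optimal exactly when $R\ge R_0$.

*The BSC.* With crossover probability $\delta<1/2$, we have $M_q=1+(1-2\delta)^q$ for $q\le2$, and $R_0=\log\frac2{1-2\delta}$. For $\delta=1/4$, the rates $C,R_{\rm cr},R_2,R_0$ are approximately $0.189,\ 0.740,\ 1.122,\ 2$ bits. Table 1 gives sample values.

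| Length $n$ | $2^{1.5k}$ | $2^{2k}$ | $3^{2k}$ | $4^{2k}$ |
|---|---|---|---|---|
| Bound of [1] | vacuous | vacuous | $n^{-0.185}$ | $n^{-0.25}$ |
| Minimax regret | $n^{-0.143}$ | $n^{-0.170}$ | $n^{-0.210}$ | $n^{-0.25}$ |

*Table 1: BSC with $\delta=1/4$. Exponents are rounded and factors $n^{o(1)}$ are omitted.*

*Low rates.* If $p$ is uniform on its support, then $R_{\rm cr}=C$ and $E=E^+=0$ on $(0,C]$. The exponent is then determined at every rate. Otherwise let $V>0$ be the variance of $\log p$ under $p$. With $t=1/(q-1)$ we have $\log M_q=C+Vt/2+O(t^2)$, so both $E(R)$ and $E^+(R)$ are asymptotic to $(R-C)^2/(2V)$ as $R\downarrow C$.

*Why the benchmark is $\bar D_k$.* Let $R<\log M$ and draw the input uniformly. Any two noisy windows agree with probability $M^{-w}$. A rule chosen after seeing both sequences makes no error on windows that occur once, so $\mathbb ED_k\le nM^{-w}\to0$. Every denoiser, however, has expected loss at least $1-\max_bp(b)$. Thus $D_k$ is unattainable at these rates, whereas $\rho(n,k)$ decays polynomially whenever $R>C$.

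### 4-B Idea of the Proofs

The DUDE pays for all $M^w$ window probabilities. The channel damps most directions in this space, and at accuracy $\varepsilon$ only about $N=M_q^w\varepsilon^{-q}$ parameters remain. Equating the statistical error $\sqrt{N/n}$ with $\varepsilon$ gives Theorem 1.

The converse hides a random perturbation in the joint law of a symbol and its context. The difficulty is that a denoiser may use positions and arbitrarily long contexts, while a window rule may not. This advantage must be smaller than the regret, which is exponentially small in $k$. We build a source for which the advantage is exactly zero and a short pattern produces an exact tie. The perturbation then decides how the tie should be broken.

### 4-C Proof of Theorem 1

If $\varepsilon>1$, then (2) is trivial. Assume $\varepsilon\le1$.

We first check that $\log|\mathcal F|\le cn\varepsilon^2/w$. For $q=0$ this follows from (1). For $q>0$, (1) gives $wM_q^w\varepsilon^{-q}=n\varepsilon^2/w$. If $M_q^w\varepsilon^{-q}\ge M^w$, the claim follows from $\log|\mathcal F|=M^w\log M$. Otherwise $\log(1/\varepsilon)\le(w/q)\log M$, and Lemma 2 applies.

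The mean $Q=\mathbb E\hat Q$ is the output distribution of $\Pi^{\otimes w}$ whose input is the empirical distribution of the clean windows. By Lemma 1, $\mathbb EL_f=\langle Q,\tilde\Lambda_f\rangle$. By Lemma 2, $\mathcal F$ therefore contains a rule $f^*$ with
$$\mathbb EL_{f^*}\le\bar D_k+4\Gamma\Lambda_{\max}\varepsilon .$$

For a fixed $f$, both $L_f$ and $\langle\hat Q,\tilde\Lambda_f\rangle$ are averages of $n-2k$ terms bounded by $\Gamma\Lambda_{\max}$. Terms whose positions are congruent modulo $w$ are independent. Apply Hölder's inequality across the $w$ classes and Hoeffding's lemma within each class [14]. Each average then deviates from its mean by more than $u$ with probability at most
$$2\exp\Big(-\frac{(n-2k)u^2}{2w\Gamma^2\Lambda_{\max}^2}\Big).$$
Choose $u$ so that this equals $2e^{-t}/(|\mathcal F|+|\mathcal H|)$. Then $u\le c(\varepsilon+\sqrt{wt/n})$.

With probability at least $1-4e^{-t}$, both deviations are at most $u$ for all $f\in\mathcal F$, and that of $L_f$ is at most $u$ for all $f\in\mathcal H$. On this event,
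$$L_{\hat f}\le\langle\hat Q,\tilde\Lambda_{\hat f}\rangle+2u\le\langle\hat Q,\tilde\Lambda_{f^*}\rangle+2u\le\bar D_k+4\Gamma\Lambda_{\max}\varepsilon+3u,$$
and $D_{\mathcal H}\ge\bar D_k-u$. This proves (2).

Integrating over $t$ gives (a), since $\sqrt{w/n}\le\varepsilon$. For (b), take $t=2\log n$ and apply the Borel–Cantelli lemma. Here $\varepsilon\to0$ forces $w=o(\sqrt n)$, so $wt/n\to0$. □

### 4-D Proof of Theorem 2

Theorem 1 shows that all limit points are at least $E(R)$. It remains to bound $\rho(n,k)$ from below. We use four lemmas.

After subtracting a constant from the outputs, we may assume $p(0)=\max_bp(b)$. Invertibility gives $p(0)>1/M$. Let $b^*$ maximize $p$ over the nonzero letters, so that $p(b^*)>0$. Put
$$\ell=\lceil\sqrt k\rceil,\qquad \lambda=\Big(\frac{p(0)}{p(b^*)}-1\Big)p(0)^{1-\ell}\ge0 .$$
Let $B$ be the distribution on $\mathcal A^\ell$ proportional to $1+\lambda\mathbf 1\{x=0^\ell\}$.

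**Lemma 3.** *Let $X\sim B$ have output $Z$. For every $i$ and $z$, the letter $z_i$ maximizes $\Pr(X_i=a\mid Z=z)$ over $a$. If $z_i=b^*$ and all other entries of $z$ are $0$, then $a=0$ also attains the maximum.*

*Proof.* The posterior is proportional to
$$p(z_i-a)+\lambda\mathbf 1\{a=0\}\prod_jp(z_j).$$
If $z_i=0$, the first claim is clear. If $z_i\ne0$, the letter $z_i$ has weight $p(0)$, and no nonzero letter has more. The weight of $0$ is at most $p(b^*)(1+\lambda p(0)^{\ell-1})=p(0)$, with equality for the stated pattern. □

Let $I=\{j:\ell\le|j|\le k\}$ and $m=|I|$. Then $m=2k(1+o(1))$ and $n=e^{m(R+o(1))}$. From now on, densities, norms and Fourier coefficients refer to the uniform probability measure. For a function $h$ on $\mathcal A^I$, write
$$(Wh)(z)=\sum_xp^{\otimes m}(z-x)h(x).$$
The operator $W$ multiplies the Fourier coefficient at $\chi=(\chi_j)$ by a number of modulus $\sigma_\chi=\prod_j|\hat p(\chi_j)|$.

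A *perturbation* is a random function $h:\mathcal A^I\to[-1,\infty)$ that always has average zero and whose law is invariant under translations of $\mathcal A^I$. Put $g=Wh$. Given $h$, let $Y_1,\dots,Y_n$ be i.i.d. with density $1+g/2$. Define
$$\theta_1=\mathbb E\|g\|_1,\qquad\theta_2=\mathbb E\big\|\mathbb E[g\mid Y^n]\big\|_1,\qquad\theta_3=\max_\chi\big(\mathbb E|\hat g(\chi)|^2\big)^{1/2}.$$

**Lemma 4.** *For all large $k$, all $n\ge8k$ and every perturbation,*
$$\rho(n,k)\ge\frac{p(b^*)M^{1-2\ell}}{128k}\,\theta_1-\Gamma(\theta_2+\theta_3).\tag{3}$$

*Proof.* **The source.** Choose a multiple $T$ of $\ell$ with $6k+1\le T\le8k$. A *frame* is a word of length $T$, and its *center* is position $i_0=3k+1$. Let $P_0=B^{\otimes T/\ell}$. Since $\lambda M^{-\ell}=O((Mp(0))^{-\ell})$, the density of $P_0$ is at least $(1+\lambda M^{-\ell})^{-T/\ell}\ge1/2$ for large $k$.

Let $\nu_h$ be the frame law with density $M\mathbf 1\{x_{i_0}=0\}(1+h(x_{i_0+I})/2)$. Set
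$$P_h=\Big(P_0-\frac{\nu_0}{2M}\Big)+\frac{\nu_h}{2M}.\tag{4}$$
Both terms are nonnegative, so $P_h$ is a probability law. The signed measure $P_h-P_0$ has density
$$\tfrac14\mathbf 1\{x_{i_0}=0\}\,h(x_{i_0+I}),\tag{5}$$
and its image under the channel has density
$$\tfrac14p(z_{i_0})\,g(z_{i_0+I}).\tag{6}$$

Draw $h$, then draw $\lceil n/T\rceil$ independent frames from $P_h$. Let $X^n$ be the first $n$ symbols of their concatenation. The *gain* of an estimate $\hat X_i$ is $\Pr(\hat X_i=X_i)-\Pr(Z_i=X_i)$. For any rule $f_h$ depending only on $h$, we have $\mathbb E\bar D_k(X^n)\le\mathbb EL_{f_h}$. So $\rho(n,k)$ is at least the average gain of $f_h$ minus the largest average gain of a denoiser.

**The gain of a denoiser.** Fix a position $i$, and let $O$ be the outputs of all frames other than the one containing $i$. Given $O$, this frame has law $P_{\bar h}$ with $\bar h=\mathbb E[h\mid O]$.

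The conditional gain is linear in the frame law. By Lemma 3, $P_0$ contributes at most zero. To bound the contribution of $P_{\bar h}-P_0$, apply Lemma 1 to $\phi(a,z)=\mathbf 1\{a=\hat X_i\}-\mathbf 1\{a=z_i\}$. By (6), this contribution is at most $\Gamma\|\mathbb E[g\mid O]\|_1$.

By (4), each noisy frame can be simulated from one sample $Y_t$ without knowledge of $h$. Jensen's inequality therefore bounds the gain by $\Gamma\theta_2$.

**The gain of a rule.** Put $\eta=\mathbf 1\{g>0\}$. On a window $u_{-k}^k$, let $f_h$ output $0$ if
$$u_0=b^*,\qquad u_j=0\ \text{ for }0<|j|<\ell,\qquad\eta(u_I)=1,$$
and let it output $u_0$ otherwise. Under the unperturbed source, $f_h$ departs from $Z_i$ only at the ties of Lemma 3. Its gain is then exactly zero at every position. Under the perturbed source there are three cases.

(i) *Position $i$ is more than $2k$ from every center.* The window misses all perturbed coordinates. Since $h$ has average zero, the window has its unperturbed law and the gain is zero.

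(ii) *Position $i$ is a center.* Integration against (5) gives the gain
$$\frac14\cdot\frac{p(b^*)}M\cdot M^{-(2\ell-2)}\,\mathbb E\|g\eta\|_1=\frac{p(b^*)M^{1-2\ell}}8\,\theta_1 .$$
At least a fraction $1/(2T)\ge1/(16k)$ of the averaged positions are centers.

(iii) *Position $i=i_0+t$ has $0<|t|\le2k$.* The window lies inside one frame. The factor $\eta(z_{i+I})$ does not involve $z_i$. By Lemma 1 and (6), the gain given $h$ is therefore the uniform average over $z$ of
$$\tfrac14p(z_{i_0})\,\psi(z)\,g(z_{i_0+I})\,\eta(z_{i+I}),$$
where $|\psi|\le\Gamma$ and $\psi$ does not depend on $h$. By translation invariance, $\mathbb E[g(y)\eta(y')]=\kappa(y'-y)$ for some function $\kappa$.

For uniform $z$, the differences $z_{i_0+j+t}-z_{i_0+j}$, $j\in I$, are independent and uniform. Indeed, if the indices $j$ are ordered in the direction of $t$, each difference involves a new coordinate. Hence the gain has absolute value at most $\Gamma\|\kappa\|_1\le\Gamma\|\kappa\|_2$. By Parseval's identity and Cauchy–Schwarz,
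$$\|\kappa\|_2^2=\sum_\chi\Big|\mathbb E\big[\overline{\hat g(\chi)}\,\hat\eta(\chi)\big]\Big|^2\le\theta_3^2\,\mathbb E\|\eta\|_2^2\le\theta_3^2 .$$

Averaging over positions proves (3). □

Call a sequence of perturbations *$\beta$-hard* if $\theta_1\ge e^{-m(\beta+o(1))}$ and $\theta_2+\theta_3\le e^{-m\beta'}$ for some $\beta'>\beta$ and all large $m$. The coefficient of $\theta_1$ in (3) is $e^{-o(m)}$. So a $\beta$-hard sequence gives
$$\limsup-\frac1{2k}\log\rho(n,k)\le\beta.\tag{7}$$

We give two constructions. The first is dense and is supported on a band of frequencies.

**Lemma 5.** *If $0\le q\le2$, $\alpha>0$ and $R-2\alpha<R_q$, there is an $(e_q+\alpha)$-hard sequence.*

*Proof.* Choose types converging to $\tau_q$. Take all characters of $\mathcal A^I$ of the chosen type, together with their conjugates. Their number is $N=e^{m(H(\tau_q)+o(1))}$, and they share the value $\sigma_\chi=\sigma=e^{-m(e_q+o(1))}$. Since $\tau_q$ has full support, $H(\tau_q)>0$ and the trivial character is excluded for large $m$.

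Let $\mathcal V$ be the space of real functions spanned by these characters. It has dimension $N$, it is translation invariant, and $W/\sigma$ is an isometry of it.

Let $\xi$ be a standard Gaussian vector in $\mathcal V$, with law $\gamma$. Each value $\xi(x)$ has variance $N$. The event $\|\xi\|_\infty\le m\sqrt N$ thus fails with probability at most $2M^me^{-m^2/2}\to0$. Condition $\xi$ on this event and set
$$h=\frac{A\xi}{m\sqrt N},\qquad A=e^{-m\alpha}.$$
This is a perturbation, and $\|g\|_2\le A\sigma$.

Before conditioning, $\mathbb E\|W\xi\|_1=\sigma\sqrt{2N/\pi}$ and $\mathbb E\|W\xi\|_2^2=\sigma^2N$. Also $\mathbb E|\hat\xi(\chi)|^2=1$ for the chosen characters, and the other coefficients vanish. By Cauchy–Schwarz, the discarded event contributes $o(\sigma\sqrt N)$ to the first expectation. Hence, for large $m$,
$$\theta_1\ge\frac{A\sigma}{2m},\qquad\theta_3\le\frac{A\sigma}{m}\sqrt{\frac2N}.$$

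Bounding relative entropy to the uniform law by $\chi^2$ divergence gives $I(\xi;Y^n)\le nA^2\sigma^2/4$. The expected relative entropy of the posterior of $\xi$ with respect to $\gamma$ is this mutual information plus the relative entropy of the prior, which is at most $\log2$. Any law $\mu$ on $\mathcal V$ has a mean of squared norm at most $2D(\mu\|\gamma)$. Therefore
$$\theta_2\le\frac{A\sigma}m\sqrt{\frac{nA^2\sigma^2+2}N}.$$
The square root is exponentially small, because $R-2\alpha-2e_q<H(\tau_q)$. □

The second construction is sparse and uses a random codebook. Below, $q=s/(s-1)$. For $s=1$, terms divided by $q$ are read as zero.

**Lemma 6.** *Let $1\le s\le2$ and $r>\Delta_s$, and put*
$$\beta=\frac{r-\Delta_s}2+\frac{\Delta_s-\log M_q}q .$$
*A $\beta$-hard sequence exists in each of the following cases:*

*(i) $\dfrac{r-\Delta_s}2+\dfrac{\Delta_s-R}s>0$;*

*(ii) $s=2$ and $\dfrac{R+\log M_2}2<r<H(\tau_2)$.*

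*Proof.* Draw $N=\lceil e^{mr}\rceil$ independent uniform words $x^{(1)},\dots,x^{(N)}\in\mathcal A^I$. Let $1+h$ be the density of their empirical distribution. Then $h$ is a perturbation, and
$$g=\frac1N\sum_j\varphi(\cdot-x^{(j)}),\qquad\varphi=M^mp^{\otimes m}-1 .$$
For nontrivial $\chi$ we have $\mathbb E|\hat g(\chi)|^2=\sigma_\chi^2/N$, so $\theta_3\le N^{-1/2}$. This is small enough, since
$$\frac r2-\beta=\Delta_s\Big(\frac12-\frac1q\Big)+\frac{\log M_q}q>0 .$$

The estimate of $\theta_1$ is a soft-covering calculation (cf. [13]). Take a type class whose type is supported on the support of $p$ and tends to $p_s$. Its uniform probability is $e^{-m(\Delta_s+o(1))}$. On it, $\varphi=e^{m(\zeta+o(1))}$, where
$$\zeta=\log M+\sum_bp_s(b)\log p(b)=\Delta_s-\frac{\Delta_s-\log M_q}q .$$
Here $\zeta\ge C>0$, because $\sum_bp_s(b)\log p(b)$ is nondecreasing in $s$.

Fix $z$. With probability tending to one, $e^{m(r-\Delta_s+o(1))}$ of the words $z-x^{(j)}$ lie in this class. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum_jV_j|\ge c\,\mathbb E(\sum_jV_j^2)^{1/2}$ for independent centered variables. It gives
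$$\theta_1\ge e^{m(\zeta+(r-\Delta_s)/2-r+o(1))}=e^{-m(\beta+o(1))}.$$
It remains to bound $\theta_2$.

*Case (i).* Each $Y_t$ is, with equal probabilities, either uniform or the channel output of a uniformly chosen codeword. Reveal the chosen indices and their codewords. By Jensen's inequality, this cannot decrease $\theta_2$. The conditional mean of $g$ now contains at most $n$ of its $N$ terms. Inequality (8) of Appendix A gives
$$\theta_2\le2n^{1/s}M_q^{m/q}/N .$$
The exponent $r-R/s-(\log M_q)/q$ of this bound exceeds $\beta$ by exactly the quantity in (i).

*Case (ii).* Here $\beta=(r-\log M_2)/2$. Let $\omega$ be the posterior density of $x^{(1)}$ given $Y^n$. By exchangeability, $\mathbb E[g\mid Y^n]=W\omega-1$.

We claim that $\mathbb E\|\omega\|_2\le\sqrt2$ for large $m$. By convexity, we may condition on the other codewords as well. When $x^{(1)}=x$, the samples have density $\pi+\varphi(\cdot-x)/(2N)$, where $\pi\ge1/2$ is a probability density that does not depend on $x$. Let $\mathcal L_x$ be the likelihood ratio of $Y^n$ with respect to $\pi^{\otimes n}$. Since $\|\varphi\|_2^2\le M_2^m$ and $2r>R+\log M_2$,
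$$\mathbb E_\pi\mathcal L_x^2\le\Big(1+\frac{M_2^m}{2N^2}\Big)^n\le2$$
for large $m$. Write $\bar{\mathcal L}$ for the average of $\mathcal L_x$ over $x$. The posterior density is $\mathcal L_x/\bar{\mathcal L}$, and $Y^n$ has law $\bar{\mathcal L}\,\pi^{\otimes n}$. The expected norm of the posterior density is therefore $\mathbb E_\pi(\operatorname{avg}_x\mathcal L_x^2)^{1/2}\le\sqrt2$, as claimed.

Choose $r'$ with $r<r'<H(\tau_2)$, and let $\mathcal K=\{\chi:\tau_2^{\otimes m}(\chi)>e^{-mr'}\}$. By Hoeffding's inequality, $\tau_2^{\otimes m}(\mathcal K)$ is exponentially small. Note that $\sigma_\chi^2=M_2^m\tau_2^{\otimes m}(\chi)$.

On $\mathcal K$, bound the expected energy of $\mathbb E[g\mid Y^n]$ by that of $g$. Outside $\mathcal K$, use the representation $W\omega-1$ and the claim. This gives
$$\theta_2\le M_2^{m/2}\Big(\sqrt{\tau_2^{\otimes m}(\mathcal K)/N}+\sqrt2\,e^{-mr'/2}\Big),$$
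which is exponentially smaller than $e^{-m\beta}$. □

*Proof of Theorem 2(a).* Every $R\ge R_{\rm cr}$ falls in one of three cases.

- If $R\ge R_0$, use Lemma 5 with $q=0$ and $\alpha\downarrow(R-R_0)/2$. Then (7) gives the bound $(R-\log M)/2$.
- If $R=R_q$, use Lemma 5 with $\alpha\downarrow0$. The bound is $e_q=(R-\log M_q)/(2+q)$.
- If $R_{\rm cr}\le R<R_2$, then $r_0=(R+\log M_2)/2$ lies in $[\Delta_2,H(\tau_2))$. Use Lemma 6(ii) with $r\downarrow r_0$. The bound is $(R-\log M_2)/4$.

In each case the bound equals $(R-\log M_q)/(2+q)$ for some $q\in[0,2]$, so it is at most $E(R)$. Together with Theorem 1, this gives equality throughout.

*Proof of Theorem 2(b).* Recall that $\Delta_1=C$. Take $s=1$ if $R\le C$, take $s$ with $\Delta_s=R$ if $C<R\le\Delta_2$, and take $s=2$ if $R>\Delta_2$. Condition (i) of Lemma 6 holds for every $r>\max\{R,\Delta_s\}$. As $r$ decreases to this value, $\beta$ tends to $0$, to $(R-\log M_q)/q$, and to $(R-\log M_2)/2$ in the three cases. Each of these is at most $E^+(R)$. □

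## 5 The Stochastic Setting

Let the input be stationary and ergodic, and put $d_k=\min_f\mathbb E\Lambda(X_0,f(Z_{-k}^k))$. By [1, Lemma 4 and Claim 2], $d_k$ decreases to the optimal asymptotic loss $\mathbb D$ of a denoiser that knows the source. No denoiser has expected loss below $\mathbb D$.

**Corollary 1.** *For every invertible channel and every $q\ge0$,*
$$0\le\mathbb EL_{\hat X^{n,k,q}}(X^n,Z^n)-\mathbb D\le(d_k-\mathbb D)+c\,\varepsilon_{n,k,q}.$$

*Proof.* Average Theorem 1(a) over the input, and use $\mathbb E\bar D_k(X^n)\le d_k$. □

Thus the source-independent term in the error decomposition of [1, Section 5] can be replaced by $c\,\varepsilon_{n,k,q}$, with $q$ chosen to suit $n$ and $k$.

## 6 Related Directions

Three questions remain open.

- The exponent is not determined for $C<R<R_{\rm cr}$, where Theorem 2(b) leaves a gap.
- The converse uses the group structure. We do not claim that Theorem 1 is tight for other channels or losses.
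- For $q>0$, our denoiser searches a dictionary that can be exponentially large in a power of $n$. We have not shown that its exponent is attainable in polynomial time, whereas the DUDE runs in linear time.

## Appendix A: Proof of Lemma 2

Put $N=\lceil M_q^w\varepsilon^{-q}\rceil\le2M_q^w\varepsilon^{-q}$. Let $\mu$ be an input distribution on $\mathcal A^w$.

**The case $q\ge2$.** For independent random functions $V_j$ and $1\le s\le2$,
$$\mathbb E\Big\|\sum_j(V_j-\mathbb EV_j)\Big\|_s^s\le2^s\sum_j\mathbb E\|V_j\|_s^s.\tag{8}$$
This follows pointwise from symmetrization and $(\sum_jv_j^2)^{s/2}\le\sum_j|v_j|^s$.

Let $K_x$ be the density of $\Pi^{\otimes w}(x,\cdot)$ with respect to $U^{\otimes w}$. In $L_s(U^{\otimes w})$ we have $\|K_x\|_s^s\le M_q^{w(s-1)}$. Draw $N$ words independently from $\mu$. By (8), the average of their densities has expected $L_1$ distance at most $2(M_q^w/N)^{1/q}\le2\varepsilon$ from the output density.

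So we may take $\mathcal N$ to be the output distributions of all uniform mixtures of $N$ words. Then $\log|\mathcal N|\le Nw\log M$.

**The case $0<q<2$.** The vectors $y_a=(\Pi(a,b)/\sqrt{U(b)})_b$ form a basis of $\mathbb R^M$. Put $G(P)=\sum_aP(a)y_ay_a^T$, so that $M_q=\max_P\operatorname{tr}G(P)^{q/2}$. Let $G$ be the matrix at a maximizer.

The matrix $G$ is nonsingular. Otherwise, mixing the maximizer with a proportion $t$ of the uniform distribution would give a value at least $(1-t)^{q/2}M_q+(ct)^{q/2}$. This exceeds $M_q$ for small $t$, because $q<2$.

Differentiating at the maximizer toward the point mass at $a$ now gives
$$y_a^TG^{q/2-1}y_a\le M_q\qquad\text{for all }a.$$
Let $v_J$ be an orthonormal eigenbasis of $G^{\otimes w}$, with eigenvalues $\sigma_J^2$, and put $y_x=\bigotimes_iy_{x_i}$. Taking tensor products,
$$\sum_J\sigma_J^q=M_q^w,\qquad\sum_J\sigma_J^{q-2}\langle y_x,v_J\rangle^2\le M_q^w.\tag{9}$$

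Let $\mathcal S$ be the span of the $v_J$ with $\sigma_J>\varepsilon$. The first relation in (9) gives $\dim\mathcal S\le N$. The second shows that the component $y_x^\perp$ orthogonal to $\mathcal S$ satisfies
$$\|y_x^\perp\|^2\le\varepsilon^{2-q}M_q^w\le N\varepsilon^2 .$$

We approximate the two components of $y_\mu=\sum_x\mu(x)y_x$ separately.

- An average of $N$ vectors $y_x^\perp$, with $x$ drawn independently from $\mu$, has mean squared distance at most $\varepsilon^2$ from $y_\mu^\perp$. Some such average is therefore within $\varepsilon$. There are at most $M^{wN}$ of these averages.
- The component in $\mathcal S$ lies in a ball of radius $M_2^{w/2}$. This ball has an $\varepsilon$-net of size at most $(1+2M_2^{w/2}/\varepsilon)^N$.

The sums of these two kinds of vectors approximate every $y_\mu$ within Euclidean distance $2\varepsilon$. Multiply them coordinatewise by $\sqrt{U^{\otimes w}}$ to obtain $\mathcal N$. This map sends $y_\mu$ to the output distribution of $\mu$, and by Cauchy–Schwarz the $\ell_1$ error is at most $2\varepsilon$. Finally, $\log|\mathcal N|\le cN(w+\log(1/\varepsilon))$. □
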